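# Bounded Memory and Regime Change: The Price of Optimal Neglect

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chatterjee, Guryev and Hu (2022) show that a decision-maker with $K$ memory states may optimally ignore regime change: after one conclusive signal, she never revises her action. We determine how much such neglect can cost in their Shiryaev model with two signals, one of them conclusive. The cost is measured relative to the prior stake on the transient state. When the prior favours the action suited to the absorbing state, we compute the supremum of the cost for every $K\ge2$. It is asymptotic to $c_1e^{-K}/K^2$, with $c_1\approx2.209$. Over all priors, the supremum is asymptotic to $\frac{16}{27e}(\ln K/K)^2$. If further signals are allowed and their two-state rule is optimal, it is asymptotic to $c_2/K^2$, with $c_2\approx0.648$. The proofs rest on a solution of the two-signal model for every prior and every $K\ge2$: some optimal automaton is a timer with at most two speeds.

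## 1 Introduction

This paper asks how large a mistake bounded memory can rationalize. The world is in one of two states. State $L$ may give way to state $H$, which then lasts forever. A signal $\ell$ proves that the current state is $L$, and a signal $h$ is inconclusive evidence for $H$. The decision-maker must match the state at a random date, using a stochastic automaton with $K$ memory states.

Chatterjee, Guryev and Hu (2022), henceforth CGH, prove a "less is more" result for this model. If the prior favours the action suited to $H$, and regime change is sufficiently unlikely given $K$, then a two-state rule is optimal. That rule switches action at the first $\ell$ and never switches back. CGH relate this behaviour to the neglect of warning signs before the 2008 financial crisis. For $K>2$ their argument proceeds by continuity from a fixed world. It does not show how unlikely the change must be, or whether the neglected information can be worth much.

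We answer both questions. Call the *cost of neglect* the amount a Bayesian would lose if she could not switch back after an $\ell$, relative to her prior stake on $L$. The table gives its supremum over environments in which neglect is optimal with $K$ states.

| Class of environments | Supremum as $K\to\infty$ |
|---|---|
| Two signals, prior favouring the $H$-action | $\sim c_1e^{-K}/K^2$ |
| Two signals, any prior | $\sim\frac{16}{27e}(\ln K/K)^2$ |
| Any finite signal set containing $\ell$, two-state rule optimal | $\sim c_2/K^2$ |

The first and third suprema are computed exactly for every $K\ge 2$.

The first row limits how far the theorem of CGH can be pushed. If five memory states cannot beat their rule, then unlimited memory raises its payoff by less than $0.06\%$. The second row shows that optimal neglect can be exponentially more costly at other priors. There, memory could profitably be used to watch for regime change, but it is worth more in resolving the initial uncertainty.

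To obtain these results we solve the two-signal problem. Some optimal automaton is a *timer*, which counts down stochastically on $h$ and is reset by $\ell$. Two speeds suffice. This solution also covers persistent chains in which both states are recurrent, provided that a long run of $h$-signals makes the $H$-action optimal.

### Related literature

The model descends from Hellman and Cover (1970) and Wilson (2014). Two ideas used below go back to Hellman and Cover: rare transitions make memory states more informative, and a fixed number of states can extract little from very weak signals. Monte and Said (2014) show that extra memory can be worthless in a symmetric changing world. Halpern, Pass and Seeman (2012) construct automata that become optimal as change becomes rare and memory grows. Chatterjee and Hu (2021) study automata in Wald's sequential problem.

The closest results are those of CGH and Hu (2022). CGH solve the case $K=2$ for high priors and study larger $K$ near the fixed world. Chains with a common randomization probability are due to Hu, in the fixed world, and reappear in the online appendix of CGH. After a change of variables, our high-prior problem has the form of a fixed-world problem. For general priors, one automaton must serve two starting beliefs. We handle this by showing that a single timer dominates a given automaton at all beliefs simultaneously.

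That comparison resembles the extremal properties of the Erlang distribution found by Aldous and Shepp (1987) and O'Cinneide (1991). Its proof represents values by an upper envelope of lines, as in Smallwood and Sondik (1973). Kutay, Eryilmaz and Shroff (2026) give general information-theoretic lower bounds on the loss from finite memory. Our question is different, since we maximize a loss subject to a particular bias being exactly optimal. No result from the papers above is used in our proofs.

## 2 Framework

Periods are $t=0,1,\dots$. The state of the world follows a Markov chain on $\{H,L\}$ that remains in $\theta$ with probability $\Delta^\theta$. The prior on $H$ is $p_0\in(0,1)$, with odds $\xi_0=p_0/(1-p_0)$.

In each period $t\ge1$ the state moves, and then the decision-maker (DM) sees a signal. In state $H$ the signal is $h$. In state $L$ it is $\ell$ with probability $\mu\in(0,1)$ and $h$ otherwise. At the end of each period $t\ge0$, with probability $\eta\in(0,1)$, she must choose $a^H$ or $a^L$ and the problem ends. Action $a^\theta$ pays $u^\theta>0$ if the current state is $\theta$, and zero otherwise. Write $\delta=1-\eta$ and $\xi^*=u^L/u^H$.

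Throughout this section we assume that
$$\Delta^H+\Delta^L>1,\quad \Delta^L<1,\quad\text{and }a^H\text{ is strictly optimal after }\ell h^n\text{ for some }n.\tag{1}$$

An automaton $M=\langle Q,\sigma,d,q^o\rangle$ has a finite set $Q$ of memory states, a transition rule $\sigma:Q\times\{h,\ell\}\to\Delta(Q)$, an action rule $d$ and an initial state $q^o$. Its expected payoff is $V(M)$. Let $\mathcal M_K$ be the set of automata with $|Q|\le K$, and let $V_K$ be their best payoff. We always take $K\ge2$. The Bayesian payoff is $V^*$, and $V^L$ is the payoff from always taking $a^L$.

### Payoffs between conclusive signals

Discounted probabilities of $(H,L)$ evolve along $h$-signals through the matrix
$$T=\delta\begin{pmatrix}\Delta^H&(1-\Delta^H)(1-\mu)\\1-\Delta^L&\Delta^L(1-\mu)\end{pmatrix}.$$
By (1), $\det T>0$, and $T$ is either positive or lower triangular with $T_{11}>T_{22}$ and $T_{21}>0$. Its eigenvalues therefore satisfy $0<y<x<1$, and $x$ has a strictly positive right eigenvector. Define
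$$r=\frac1x-1,\qquad s=\frac1y-1,\qquad \kappa=\frac xy,\qquad \rho=\frac sr .$$
Then $1<\kappa<\rho$ and $\kappa/\rho=(1-x)/(1-y)$.

For a row vector $\pi$, define the linear functions $a(\pi)$ and $b(\pi)$ by
$$\eta\,\pi T^n\binom{u^H}{-u^L}=a(\pi)(1-x)x^n-b(\pi)(1-y)y^n\qquad(n\ge0).\tag{2}$$
This is the discounted gain from taking $a^H$ rather than $a^L$ after $n$ $h$-signals. Let $(a_0,b_0)$ correspond to $\pi=(p_0,1-p_0)$. Let $(a_1,b_1)$ correspond to $\pi=(0,m)$, where $m=\sum_{t\ge1}\delta^t\Pr(\ell\text{ in period }t)$. Put $\Gamma_i=\rho b_i/a_i$.

For a memory state $q$, let $d_n(q)$ be the probability that the action is $a^H$ after $n$ $h$-signals from $q$. Set
$$U_q=(1-x)\sum_{n\ge0}x^nd_n(q),\qquad W_q=(1-y)\sum_{n\ge0}y^nd_n(q).$$

**Lemma 2.1.** *We have $a_0,a_1>0$ and $\Gamma_1>\max\{\kappa,\Gamma_0\}$. Also, $\Gamma_0\le\kappa$ if and only if $\xi_0\ge\xi^*$. For every automaton,*
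$$V(M)=V^L+a_0U_{q^o}-b_0W_{q^o}+\sum_q g_q\,(a_1U_q-b_1W_q),\tag{3}$$
*where the probability vector $g$ is the discounted distribution of the state entered on an $\ell$.*

By (2), a Bayesian takes $a^H$ after $N_0$ $h$-signals from the start, and after $N_1$ $h$-signals from an $\ell$. Here $N_i=\min\{N\ge0:\kappa^{N+1}\ge\Gamma_i\}$, so $N_0\le N_1$. A deterministic countdown with $N_1+1$ states implements this rule. Hence
$$\Gamma_1\le\kappa^K\ \Longrightarrow\ V_K=V^*.\tag{4}$$

### Timers

A *timer* has states $0,1,\dots,n$. State $0$ takes $a^H$ and stays put on $h$. State $i\ge1$ takes $a^L$. On $h$ it moves to $i-1$ with probability $1/\tau_i$, where $\tau_i\in[1,\infty]$, and otherwise stays put. Every $\ell$ leads to one fixed reset state. Writing $U(\tau)=1/(1+r\tau)$ and $W(\tau)=1/(1+s\tau)$, we have
$$U_i=\prod_{l=1}^iU(\tau_l),\qquad W_i=\prod_{l=1}^iW(\tau_l).$$

**Lemma 2.2.** *For every $M\in\mathcal M_K$ there is a timer with at most $K$ states whose values $(U_i',W_i')$ satisfy*
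$$\max_i(U_i'-\Lambda W_i')\ge\max_{q\in Q}(U_q-\Lambda W_q)\quad\text{for all }\Lambda\in\mathbb R.$$
*If $U_q=0$ for some $q$, the last state of the timer can be taken to have $\tau=\infty$.*

The same timer works for every $\Lambda$. It therefore improves both terms of (3) at once, which leads to the following solution.

**Theorem 2.1.** *Under (1), for every prior and every $K\ge2$,*
$$V_K=V^L+\max\Big\{[a_0+a_1U(\tau')^j]\,U(\tau)^k-[b_0+b_1W(\tau')^j]\,W(\tau)^k\Big\}.\tag{5}$$
*The maximum is over $\tau,\tau'\in[1,\infty]$ and integers $j,k\ge0$ with $j+k\le K-1$, where $0^0=1$. It is attained by the timer that starts in state $k$, resets to state $k+j$, and uses $\tau$ in states $1,\dots,k$ and $\tau'$ in states $k+1,\dots,k+j$.*

For a single starting belief the value has a closed form. Take $a,b>0$ with $\Gamma=\rho b/a>\kappa$. Let $J_n(a,b)$ be the largest value of $aU_q-bW_q$ over the states of automata in $\mathcal M_n$. Its Bayesian counterpart is $J_\infty(a,b)=\max_{N\ge0}(ax^N-by^N)$. For real $n\ge1$, put
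$$\hat J(n)=b(\rho-1)\left[\frac{\rho\,\Gamma^{-1/n}-1}{\rho-1}\right]_+^n,\qquad S=\frac{\rho}{\rho-1}\ln\Gamma,\qquad B=b(\rho-1)e^{-S}.$$

**Lemma 2.3.** *The function $\hat J$ is continuous and nondecreasing, and has the following properties.*

1. *For all $k\ge0$ and all $\tau$, we have $aU(\tau)^k-bW(\tau)^k\le\hat J(k+1)$. For integers $n\ge2$, $J_n=\min\{\hat J(n),J_\infty\}$, and this equals $\hat J(n)$ if $\kappa^n\le\Gamma$. Moreover $0<J_\infty\le\min\{a,B\}$. In particular, $J_n=0$ if and only if $\Gamma\ge\rho^n$.*

2. *We have $\hat J(n)\le Be^{-S^2/(2\rho n)}$. For $n>S$, we have $\hat J(n)\ge Be^{-S^2/(2\rho(n-S))}$.*

3. *Wherever $n>1$ and $\hat J(n)>0$,*
$$\frac{S^2}{2\rho n^2}\,\hat J(n)\ \le\ \hat J'(n)\ \le\ \frac{b(1-1/\rho)\min\{2e^{-2},\,S^2/2\}}{(n-1)^2}.$$

## 3 The range of neglect

From now on we work in the Shiryaev model, where $\Delta^H=1$ and $\Delta^L=\nu\in(0,1)$. Assumption (1) then holds. We rescale payoffs so that the prior stake on $L$ is $(1-p_0)u^L=1$. Define
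$$\beta=\nu(1-\mu),\qquad \omega=\frac{1-\nu}{1-\beta},\qquad z=\frac{\delta(1-\beta)}{\eta},\qquad R=1+\frac{\xi^*}{\omega}.$$
Every pair $(\beta,\omega)\in(0,1)^2$ arises from a unique $(\nu,\mu)\in(0,1)^2$.

Here $x=\delta$, $y=\delta\beta$, $\kappa=1/\beta$ and $\rho=\kappa(1+z)$. Since $(0,1)T^n=(\omega(x^n-y^n),\,y^n)$, equation (2) gives
$$a(\pi)=(\pi_H+\omega\pi_L)u^H,\qquad b(\pi)=\frac{\pi_L(u^L+\omega u^H)}{1+z}.$$
Also $m=(1-p_0)\tilde m$, where
$$\tilde m=\frac{\mu\delta\nu}{1-\delta\nu}=\frac{(1-\omega)z}{1+\omega z}<z.$$
Thus
$$a_1=\frac{\tilde m}{R-1},\quad b_0=\frac{R}{(R-1)(1+z)},\quad b_1=\tilde mb_0,\quad \Gamma_1=\kappa R,\quad \Gamma_0=\kappa\,\frac{\xi^*+\omega}{\xi_0+\omega}.\tag{6}$$

As in CGH, $M_2^b$ denotes the automaton that takes $a^H$ until the first $\ell$ and $a^L$ ever after.

**Theorem 3.1.** *In the two-signal Shiryaev model with $\xi_0\ge\xi^*$, we have $V_K=V(M_2^b)+J_K(a_1,b_1)$. Hence $M_2^b$ is optimal in $\mathcal M_K$ if and only if $\kappa R\ge\rho^K$, that is,*
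$$1+\frac{\xi^*(1-\beta)}{1-\nu}\ \ge\ \beta\left(\frac{1-\delta\beta}{\eta\beta}\right)^K.\tag{7}$$
*For fixed $\mu,\eta,\xi^*$, this holds exactly on an interval $[\tilde\nu_K,1)$, and*
$$1-\tilde\nu_K\sim\frac{\xi^*\mu}{1-\mu}\left(1+\frac{\mu}{\eta(1-\mu)}\right)^{-K}\quad\text{as }K\to\infty.$$

This is the best possible threshold in Theorem 4.1(1) of CGH. For $K=2$ it agrees with their first-order condition (30).

Intuitively, each stage of a timer multiplies $U/W$ by a factor between $\kappa$ and $\rho$. A deterministic stage gives $\kappa$, and a very slow stage gives almost $\rho$. Neglect is optimal exactly when $K-1$ arbitrarily slow stages cannot make a return to $a^H$ profitable.

## 4 The price of neglect

A decision rule *ignores regime change* if, with probability one, it takes $a^L$ whenever an $\ell$ has been received. Let $V^{\rm ign}$ be the best payoff of such rules, with no memory constraint. The *cost of neglect* is
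$$C=\frac{V^*-V^{\rm ign}}{(1-p_0)u^L}.$$
With two signals and our normalization, $C=J_\infty(a_1,b_1)$.

Let $\mathcal E_K$ be the set of two-signal Shiryaev environments in which some optimal automaton in $\mathcal M_K$ ignores regime change. All of $p_0,\nu,\mu,\eta,u^H,u^L$ may vary.

**Theorem 4.1.** *For every $K\ge2$, the supremum of $C$ over environments in $\mathcal E_K$ with $\xi_0\ge\xi^*$ is*
$$\max_{w>0}\ \frac{w^2\,(1+w)^{-1-K/w}}{(1+w)^K-1}.\tag{8}$$
*This is at most $c_1e^{-K}/K^2$, and is asymptotic to that bound, where $c_1=\max_{t>0}2t^2/\sinh t\approx2.209$.*

For these priors, $V^{\rm ign}=V(M_2^b)\ge p_0u^H\ge(1-p_0)u^L$. So (8) also bounds the proportional gain from replacing $M_2^b$ by a Bayesian. At $K=5$ the bound is below $0.0006$.

For lower priors the answer changes from exponential to polynomial.

**Theorem 4.2.** *As $K\to\infty$,*
$$\sup_{\mathcal E_K}C=\left(\frac{16}{27e}+o(1)\right)\left(\frac{\ln K}{K}\right)^2.$$
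*The lower bound is attained along environments with $u^H=u^L$ and $\xi_0\to e^{-2/3}$.*

With a low prior, the DM also needs memory to time her first move to $a^H$. The marginal state in that task can be worth order $K^{-2}$, and no more. In the extremal environments, collecting a constant fraction of $C$ requires order $\ln^2(1/C)$ further states. Neglect survives until $C$ exceeds the value of those states in their first use. Theorem 2.1 lets us verify that no other design does better.

Finally, allow any finite signal set that contains a signal $\ell$ with probability zero in $H$ and probability $\mu\in(0,1)$ in $L$. The automaton $M_2^b$ treats every other signal as $h$. The definition of $C$ is unchanged, so it counts only losses after an $\ell$.

**Proposition 4.1.** *For every $K\ge2$, the supremum of $C$ over such Shiryaev environments in which $M_2^b$ is optimal in $\mathcal M_K$ is*
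$$\max_{w>0}\ \frac{w^2}{(1+w)\,[(1+w)^K-1]}.\tag{9}$$
*Three signals suffice to approach it. It is asymptotic to $c_2/K^2$, where $c_2=\max_{t>0}t^2/(e^t-1)\approx0.648$.*

The extremal environments add evidence that is frequent enough for a Bayesian to detect the change almost at once, but too faint for $K$ states to exploit.

## 5 Conclusion

In the two-signal Shiryaev model, bounded memory rationalizes the neglect of regime change in two ways. At high priors, extra states cannot exploit the evidence at all, and then the evidence is worth exponentially little in $K$. At low priors, the states can have a better use, and the neglected evidence can be worth order $(\ln K/K)^2$. Both bounds are sharp, including their constants. We have not determined the largest cost when the signal set and the form of the neglectful automaton are both unrestricted, or when no signal is conclusive.

## References

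[1] Aldous, D., and L. Shepp (1987). "The least variable phase type distribution is Erlang," *Stochastic Models*, 3, 467–473.

[2] Chatterjee, K., K. Guryev, and T.-W. Hu (2022). "Bounded memory in a changing world: Biases in behaviour and belief," version of April 25.

[3] Chatterjee, K., and T.-W. Hu (2021). "Learning with limited memory: Bayesianism vs heuristics," working paper.

[4] Freidlin, M. I., and A. D. Wentzell (1998). *Random Perturbations of Dynamical Systems*, 2nd ed., Springer.

[5] Halpern, J. Y., R. Pass, and L. Seeman (2012). "I'm doing as well as I can: Modeling people as rational finite automata," *Proceedings of AAAI*.

[6] Hellman, M. E., and T. M. Cover (1970). "Learning with finite memory," *Annals of Mathematical Statistics*, 41, 765–782.

[7] Hu, T.-W. (2022). "Forgetful updating: Ignoring small signals and approximating big ones," as cited in [2].

[8] Kutay, E., A. Eryilmaz, and N. Shroff (2026). "Finite-memory control of POMDPs: Fundamental limits and efficient design," arXiv:2611.03414.

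[9] Monte, D., and M. Said (2014). "The value of (bounded) memory in a changing world," *Economic Theory*, 56, 59–82.

[10] O'Cinneide, C. A. (1991). "Phase-type distributions and majorization," *Annals of Applied Probability*, 1, 219–227.

[11] Smallwood, R. D., and E. J. Sondik (1973). "The optimal control of partially observable Markov processes over a finite horizon," *Operations Research*, 21, 1071–1088.

[12] Wilson, A. (2014). "Bounded memory and biases in information processing," *Econometrica*, 82, 2257–2294.

## 6 Appendix: Proofs

### Proof of Lemma 2.1

Because $x$ has a strictly positive right eigenvector, $a(\pi)$ has the same sign for all nonzero $\pi\ge0$. For $\pi=(0,1)$, expression (2) is negative at $n=0$ and, by (1), positive for some $n$. This forces $a(\pi)>0$.

At $n=0$, (2) shows that $\rho b(\pi)/a(\pi)\le\kappa$ exactly when $\pi_Hu^H\ge\pi_Lu^L$. The ratio is therefore below $\kappa$ at $(1,0)$ and above $\kappa$ at $(0,1)$. Since $\Gamma_0$ is a strict weighted average of these two ratios, $\Gamma_0<\Gamma_1$.

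To obtain (3), group histories by the date of their last $\ell$. By (2), histories with no $\ell$ contribute $a_0U_{q^o}-b_0W_{q^o}$ to $V(M)-V^L$. An $\ell$ reveals state $L$, so later states of the world and signals are independent of the past. Summing (2) over the date of that $\ell$ and the memory state entered gives the last term. □

### Proof of Lemma 2.2

**Step 1: the envelope.** Let $F_q(\Lambda)=U_q-\Lambda W_q$ and $F(\Lambda)=\max\{1-\Lambda,\max_qF_q(\Lambda)\}$. Put $\Lambda_*=(1-x)/(1-y)$. For $\Lambda\le\Lambda_*$, every $d_n(q)$ has a nonnegative coefficient in $F_q(\Lambda)$, so $F(\Lambda)=1-\Lambda$.

Conditioning on one transition gives
$$F_q(\Lambda)=d_0(q)[1-x-\Lambda(1-y)]+x\sum_{q'}\sigma(q,h)(q')F_{q'}(\Lambda/\kappa).\tag{10}$$
The line $1-\Lambda$ satisfies the same recursion, with $d_0=1$ and itself as successor. Hence
$$F(\Lambda)\le xF(\Lambda/\kappa)\qquad\text{for }\Lambda\ge\Lambda_*.\tag{11}$$

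List the linear pieces of $F$ from left to right as $U_i-\Lambda W_i$, $i=0,\dots,n$, with $(U_0,W_0)=(1,1)$. Denote the kinks by $\Lambda_*\le\lambda_1<\dots<\lambda_n$. Both $U_i$ and $W_i$ strictly decrease in $i$. If $n=0$, the one-state timer suffices, so let $n\ge1$.

We claim that $n\le K-1$. Otherwise the memory states correspond exactly to pieces $1,\dots,K$. The state $q$ of piece 1 then has the largest $U_q$, which is positive. It must take $a^H$, since otherwise $U_q\le xU_q$. At $\lambda_1/\kappa$, the line of every memory state is strictly below $1-\lambda_1/\kappa$. So (10) gives $F_q(\lambda_1)<1-\lambda_1$, contradicting the definition of $\lambda_1$.

**Step 2: three inequalities.** Let $\phi$ be the piecewise linear function on $[U_n,1]$ through the points $(U_i,W_i)$. Then $U-\Lambda\phi(U)\le F(\Lambda)$, with equality if $\Lambda=\lambda_i$ and $U\in[U_i,U_{i-1}]$. We have:

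- (a) $rU_i\le s\lambda_iW_i$ for $1\le i\le n$.
- (b) $\phi(U)\ge y\phi(U/x)$ for $U_n\le U\le x$.
- (c) $\phi$ lies weakly above the line through $(x,y)$ and $(1,1)$.

For (a), apply (11) at $\kappa\lambda_i$ to get $U_i-\kappa\lambda_iW_i\le x(U_i-\lambda_iW_i)$. For (b), choose $i$ with $U/x\in[U_i,U_{i-1}]$. Then (11) gives
$$U-\kappa\lambda_i\phi(U)\le xF(\lambda_i)=U-x\lambda_i\phi(U/x).$$
Statement (c) is the inequality $U-\Lambda_*\phi(U)\le1-\Lambda_*$.

**Step 3: the timer.** Set $U_0'=1$ and $U_i'=\min\{U_i,xU_{i-1}'\}$ for $1\le i\le n$. Define $\tau_i\in[1,\infty]$ by $1+r\tau_i=U'_{i-1}/U'_i$. Let $W_i'$ be the resulting timer values, and let $\psi$ interpolate the points $(U_i',W_i')$ linearly. We prove by induction on $i$ that $\psi\le\phi$ on $[U_i',1]\cap[U_n,1]$.

Suppose first that $\tau_i=1$. For $i=1$, use (c). For $i\ge2$, take $U\in[U_i',U_{i-1}']$ with $U\ge U_n$. Then $U/x\in[U'_{i-1},U'_{i-2}]$, so (b) and the induction hypothesis give
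$$\phi(U)\ge y\psi(U/x)=\psi(U).$$
The equality holds because both sides are affine on $[U_i',U_{i-1}']$ and agree at the endpoints. At the left endpoint this follows from $\tau_i=1$. At the right endpoint it follows because $(U'_{i-1}/x,W'_{i-1}/y)$ is the mixture of timer points $i-1$ and $i-2$ with weights $1-1/\tau_{i-1}$ and $1/\tau_{i-1}$.

Suppose next that $\tau_i>1$. Then $U_i'=U_i<U'_{i-1}\le U_{i-1}$, so both functions are affine on $[U_i,U'_{i-1}]$. The right endpoint is covered by induction, and it remains to show $W_i'\le W_i$. If $U_i=0$, then $W_i'=0$. Otherwise (a) gives
$$(1+s\tau_i)W_i'=W'_{i-1}\le\phi(U'_{i-1})=W_i+\frac{r\tau_iU_i}{\lambda_i}\le(1+s\tau_i)W_i.$$

Since $U_n'\le U_n$, we conclude that $\psi(U_i)\le W_i$ for all $i$. Each $(U_i,\psi(U_i))$ is a mixture of timer points, which proves the lemma's inequality for $\Lambda>0$. State $0$ covers $\Lambda\le0$.

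Finally, $U_q=0$ if and only if $W_q=0$. If some state has these values, then $F\ge0$. Hence $W_n=U_n=0$ and $\tau_n=\infty$. □

### Proof of Theorem 2.1

By (3), every expression in (5) is attained by the stated timer.

Conversely, take any $M\in\mathcal M_K$ and the timer of Lemma 2.2. Start that timer in the smallest index $k$ maximizing $a_0U_i'-b_0W_i'$. Reset it to an index maximizing $a_1U_i'-b_1W_i'$. By (3), its payoff is at least $V(M)$. Since $b_0/a_0<b_1/a_1$ and $W_i'$ is nonincreasing, the reset index is $k+j$ for some $j\ge0$. Discard the higher states. Note that $b_1>0$, and that $b_0>0$ if $k\ge1$.

Now consider either block of states, $1,\dots,k$ or $k+1,\dots,k+j$. If some $\tau_l$ in the block is infinite, making all of them infinite changes neither product over the block. Otherwise write $t_l=\ln(1+r\tau_l)$. Then $\ln(1+s\tau_l)=\ln(\rho e^{t_l}-\rho+1)$ is concave in $t_l$. Replacing the $t_l$ by their average preserves $\prod U(\tau_l)$ and weakly lowers $\prod W(\tau_l)$. The payoff therefore does not fall. □

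### Proof of Lemma 2.3

**Parts 2 and 3.** Write $\hat J(n)=b(\rho-1)e^{-nf(S/n)}$, where
$$f(t)=-\ln\frac{\rho e^{-(1-1/\rho)t}-1}{\rho-1},$$
and $f=\infty$ when the numerator is nonpositive. We have $f(0)=0$. Where $f$ is finite,
$$f'=1+\frac{e^f-1}{\rho},\qquad f''=\frac{e^ff'}{\rho}\ge\frac1\rho .$$
Thus $f(t)\ge t+t^2/(2\rho)$. Also $f'\le e^f$, which gives $e^{-f(t)}\ge1-t$. For $t<1$ it follows that $f'(t)\le1+t/(\rho(1-t))$, and hence $f(t)\le t+t^2/(2\rho(1-t))$. These two bounds on $f$ give part 2.

With $t=S/n$,
$$\frac{\hat J'(n)}{\hat J(n)}=tf'(t)-f(t)=\int_0^tvf''(v)\,dv.$$
The integral is at least $t^2/(2\rho)$. This gives the lower bound in part 3 and, since $\hat J$ is clearly continuous, monotonicity.

Since $v\le f(v)$, the integral is at most $f(t)^2e^{f(t)}/(2\rho)$. Therefore
$$\hat J'(n)\le\tfrac12b(1-1/\rho)\,f(t)^2e^{-(n-1)f(t)}.$$
We always have $f^2e^{-(n-1)f}\le4e^{-2}/(n-1)^2$. If $S\le1$, we also have $f(t)\le t/(1-t)\le S/(n-1)$. If $S>1$, the minimum in part 3 is $2e^{-2}$. This proves part 3.

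**Part 1.** By Lemma 2.2 and the averaging argument above, $J_n$ is the maximum of $aU(\tau)^k-bW(\tau)^k$ over $k\le n-1$ and $\tau\in[1,\infty]$.

For $k=0$ this expression is $a-b\le\hat J(1)$. For $k\ge1$, its derivative in $\tau$ has the sign of $\Gamma-\zeta^{k+1}$, where $\zeta=(1+s\tau)/(1+r\tau)$. The ratio $\zeta$ increases from $1$ at $\tau=0$, through $\kappa$ at $\tau=1$, to $\rho$ at infinity.

If $\Gamma\ge\rho^{k+1}$, the maximum over $\tau\in[0,\infty]$ is zero, attained at infinity. Otherwise it occurs at $\zeta=\Gamma^{1/(k+1)}$. There $W(\tau)=(\rho/\zeta-1)/(\rho-1)$, and the value is $b(\rho-1)W(\tau)^{k+1}$. In both cases the maximum is $\hat J(k+1)$, and the maximizer satisfies $\tau\ge1$ if $\kappa^{k+1}\le\Gamma$.

Thus $\kappa^n\le\Gamma$ implies $J_n=\hat J(n)\le J_\infty$. If instead $\kappa^n\ge\Gamma$, the Bayesian waiting time $N$ is at most $n-1$, so $J_n=J_\infty\le\hat J(N+1)\le\hat J(n)$. Taking $n$ large gives $J_\infty\le B$. The bounds $0<J_\infty\le a$ follow from $x>y$ and $b>0$. □

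### Proof of Theorem 3.1

Since $\Gamma_0\le\kappa$, the prior term in (3) is at most $a_0-b_0$. Both $M_2^b$ and any timer started in state $0$ attain this value. The last term of (3) is zero for $M_2^b$. Its maximum is $J_K(a_1,b_1)$, which a timer attains. This proves the formula for $V_K$, and Lemma 2.3(1) gives (7).

The left side of (7) equals $1+\xi^*+\xi^*\nu\mu/(1-\nu)$, which increases to infinity in $\nu$. The right side equals $\beta^{1-K}(1-\delta\beta)^K/\eta^K$, which decreases from infinity. So there is a unique crossing $\tilde\nu_K$.

At $\nu=1$ the right side is $(1-\mu)\bar\rho^K$, where $\bar\rho=1+\mu/(\eta(1-\mu))$. Hence $1-\tilde\nu_K=O(\bar\rho^{-K})$. It follows that the right side at $\tilde\nu_K$ is asymptotic to $(1-\mu)\bar\rho^K$. Equality in (7) now gives the stated expansion. □

### Proof of Theorem 4.1

For these priors $M_2^b$ attains $V^{\rm ign}$, so membership of $\mathcal E_K$ is equivalent to $\kappa R\ge\rho^K$.

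**Upper bound.** Define $w>0$ by $y=x^{1+w}$. Bernoulli's inequality gives
$$1+z=\frac{1-x^{1+w}}{1-x}\le1+w\le\frac{x^{-1-w}-1}{x^{-1}-1}=\rho.$$
Let $\Lambda=b_1/a_1=R/(1+z)$. Then $\Lambda\ge\rho^{K-1}\ge(1+w)^{K-1}$. Consequently,
$$\frac C{a_1}=\max_N\big(x^N-\Lambda x^{N(1+w)}\big)\le\max_{t\ge0}(t-\Lambda t^{1+w})=\frac{w}{1+w}\big((1+w)\Lambda\big)^{-1/w}\le w(1+w)^{-1-K/w}.$$
By (6),
$$a_1\le\frac{z}{(1+z)\Lambda-1}\le\frac{w}{(1+w)^K-1},$$
because the middle expression increases in $z$ and decreases in $\Lambda>1$. Multiplying gives (8) as an upper bound.

**Sharpness.** Fix $w$ and let $\eta\to0$, with $\beta=\delta^w$ and $\omega=\eta$. Choose $\xi_0=\xi^*$ so that $\kappa R=\rho^K$. Then $z$, $\rho-1$ and $\tilde m$ all tend to $w$, and $\Lambda\to(1+w)^{K-1}$. The mesh of $\{x^N:N\ge0\}$ in $[0,1]$ tends to zero. Every inequality above thus becomes an equality in the limit.

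**Asymptotics.** With $1+w=e^{2v}$, the maximand in (8) is
$$\frac{2\sinh^2v}{\sinh Kv}\,e^{-Kv\coth v}.$$
The function $\ln(\sinh v/v)$ is convex and vanishes at zero. It is therefore at most $v$ times its derivative, namely $v\coth v-1$. Since $K\ge2$, the maximand is at most $2v^2e^{-K}/\sinh Kv\le c_1e^{-K}/K^2$. Taking $v=t/K$, with $t$ attaining $c_1$, gives asymptotic equality. □

### Proof of Theorem 4.2

Write $\hat J_i,S_i,B_i$ for the quantities of Lemma 2.3 at $(a_i,b_i)$, and abbreviate $S_1$ to $S$.

**Upper bound.** Take an environment in $\mathcal E_K$, with $K$ large. All error terms below are uniform in the environment. We may assume $C\ge K^{-2}$. Theorem 4.1 then implies $\xi_0<\xi^*$, so $\kappa<\Gamma_0<\Gamma_1$ and $0<S_0<S$.

*Step 1: reallocating memory.* In an automaton that ignores regime change, every state entered on an $\ell$ has $U_q=W_q=0$. By (3) and the last sentence of Lemma 2.2,
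$$V_K\le V^L+J_{K-1}(a_0,b_0).$$
For $2\le n\le K-1$, the DM could instead join two timers at their state $0$. She would start in one with $K+1-n$ states, and reset to one with $n$ states. This uses at most $K$ states and earns $V^L+J_{K+1-n}(a_0,b_0)+J_n(a_1,b_1)$. Parts 1 and 3 of Lemma 2.3 therefore give
$$J_n(a_1,b_1)\le\hat J_0(K-1)-\hat J_0(K+1-n)\le\frac{nD}{(K-n)^2},\tag{12}$$
where $D=b_0(1-1/\rho)\min\{2e^{-2},S^2/2\}$.

*Step 2: bounding the parameters.* Since $V_K\le V^{\rm ign}<V^*$, (4) implies $\kappa^K<\Gamma_1$. Hence $\ln\kappa\le S/K$ and $\ln R\ge\frac12(1-1/\rho)S$. Using $R/(R-1)\le1+1/\ln R$, we get
$$E:=\Big(1-\frac1\rho\Big)\frac R{R-1}\le1-\frac1\rho+\frac2S.$$
By (6), $b_1\le E$ and
$$D=\frac{\kappa E}{\rho}\min\{2e^{-2},S^2/2\}\le2.\tag{13}$$
If $S\ge2$, then $K^{-2}\le C\le B_1\le2\rho e^{-S}$. So in all cases
$$S\le\ln(2\rho K^2).\tag{14}$$

*Step 3: the case $\rho>K$.* By (14), $\Gamma_1\le e^S\le\rho^4$. Therefore
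$$\hat J_1(8)=a_1\Big(1-\frac1\rho\Big)\left(\frac{\rho-\Gamma_1^{1/8}}{\rho-1}\right)^8\ge(1-o(1))a_1\ge(1-o(1))C.$$
Taking $n=8$ in (12) gives $C=O(K^{-2})$.

*Step 4: the case $\rho\le K$.* Now $S=O(\ln K)$ and $\kappa=1+o(1)$. Take
$$n=\lceil S+S^2/(2\rho)\rceil+1=O(\ln^2K).$$
Lemma 2.3(2) gives $\hat J_1(n)\ge B_1/e$, so $J_n(a_1,b_1)\ge C/e$. By (12) and (13),
$$K^2C\le(1+o(1))\,\frac{(\rho-1)S^2}{e\rho^3}+O(\ln K).$$
Substitute (14). Since $(\rho-1)/\rho^3\le4/27$ and $\ln^2(2\rho)/\rho^2$ is bounded, the right side is at most $\big(\frac{16}{27e}+o(1)\big)\ln^2K$.

**Lower bound.** Fix $\varepsilon\in(0,1)$. For large $K$, choose
$$\xi^*=1,\qquad\rho=\tfrac32,\qquad\kappa=e^{1/K^2},\qquad S_0=2,\qquad \frac{e^{-S}}6=(1-\varepsilon)\frac{16}{27e}\Big(\frac{\ln K}K\Big)^2.$$
These choices define an environment. We have $\beta=1/\kappa$, and $z=\rho/\kappa-1$ determines $\eta$. Next, $R=e^{S/3}/\kappa$ determines $\omega=1/(R-1)\to0$. Finally, $\Gamma_0=e^{2/3}$ determines $\xi_0\to e^{-2/3}$ through (6).

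As $K\to\infty$,
$$S\sim2\ln K,\quad a_1\to0,\quad b_0\to\tfrac23,\quad b_1\to\tfrac13,\quad B_0\to\frac1{3e^2},\quad B_1\sim\frac{e^{-S}}6 .$$
Since $\kappa^K\le\Gamma_0<\Gamma_1$, Lemma 2.3 gives $\hat J_1(K)\le C\le B_1$, and hence $C\sim B_1$. It also gives $J_{K-1}(a_0,b_0)=\hat J_0(K-1)$. A timer attaining this value, together with an absorbing $a^L$-state entered on $\ell$, ignores regime change and earns $V^L+\hat J_0(K-1)$. We show that it is optimal for large $K$.

Suppose not, for infinitely many $K$. By Theorem 2.1, some $(k,j,\tau,\tau')$ does strictly better. Put $\bar U=U(\tau)^k$ and $\bar W=W(\tau)^k$. Write its two payoff terms as
$$G_0=a_0\bar U-b_0\bar W,\qquad G_1=a_1\bar U\,U(\tau')^j-b_1\bar W\,W(\tau')^j.$$
Since $G_0\le\hat J_0(K-j)$,
$$G_1>\hat J_0(K-1)-\hat J_0(K-j).\tag{15}$$

Also $G_1\le C\to0$, so $G_0\ge B_0-o(1)$. As $a_0=\rho b_0/\Gamma_0$ is bounded, $\bar U$ is bounded away from zero. Bernoulli's inequality gives $\bar W\ge\bar U^{3/2}$, so the same holds for $\bar W$.

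If $j=0$, then $G_1\le a_1-b_1\bar W$ is negative and bounded away from zero, whereas the right side of (15) tends to zero. Hence $j\ge1$, and (15) gives $G_1>0$.

Apply Lemma 2.3 to the pair $(a_1\bar U,b_1\bar W)$. Its parameters are
$$\Gamma'=\Gamma_1\bar W/\bar U\to\infty,\qquad S'=S+O(1),\qquad B'=B_1\bar U^3/\bar W^2\le B_1.$$
Positivity of $G_1$ requires $\rho^{j+1}>\Gamma'$, so $j\to\infty$. Using parts 1 and 2 of the lemma and $e^{-t}\le1/(et)$,
$$G_1\le B_1e^{-S'^2/(3(j+1))}\le\frac{3(j+1)B_1}{eS'^2}=(1-\varepsilon+o(1))\frac{4j}{9e^2K^2}.$$

On the other hand, the lower bound in Lemma 2.3(3) gives
$$\hat J_0(K-j)\le\hat J_0(K-1)\,e^{-4(j-1)/(3K^2)}.$$
Since $j\to\infty$, $j<K$ and $\hat J_0(K-1)\to1/(3e^2)$, the right side of (15) is at least $(1-o(1))\,4j/(9e^2K^2)$. This is a contradiction.

The environment thus belongs to $\mathcal E_K$ for all large $K$. Letting $\varepsilon$ decrease to zero sufficiently slowly completes the proof. □

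### Proof of Proposition 4.1

**Upper bound.** The DM can treat all signals other than $\ell$ as $h$ and use a timer started in state $0$. This earns $V(M_2^b)+J_K(a_1,b_1)$. Optimality of $M_2^b$ therefore requires $R\ge\rho^K/\kappa\ge(1+z)^K$.

Let $\mathcal A$ be the event that an $\ell$ has been received by the decision date. Below, $H$ and $L$ refer to the state at that date. Even full information gains only $u^H\Pr(H,\mathcal A)$ on this event, so
$$C\le u^H\Pr(H,\mathcal A)=\eta m\omega u^H\sum_{n\ge0}(x^n-y^n)=\frac{a_1z}{1+z}\le\frac{z^2}{(1+z)[(1+z)^K-1]}.\tag{16}$$

**Construction.** Fix $w>0$ and let $\eta\to0$, with $\beta=\delta^w$, $\omega=\eta$ and $\varepsilon=\eta^{1/4}$. Split $h$ into signals $h_+$ and $h_-$. They have probabilities $(1\pm\varepsilon)/2$ in state $H$, and $(1-\mu)/2$ each in state $L$. Put $\chi=\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{4K}$, which tends to one. Choose $\xi^*$ and $\xi_0$ so that
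$$\kappa\,(1+\chi^{-2}\xi^*/\omega)=\rho^K,\qquad\xi_0=\chi^2\xi^*.$$

**Optimality of $M_2^b$.** Fix $M\in\mathcal M_K$. The state of the world, the memory state and the indicator of a past $\ell$ form a Markov chain with at most $4K$ transient states. At the decision date it is absorbed in an outcome that records the state of the world, the action and the indicator.

We use the forest formula for absorption probabilities (Freidlin and Wentzell, 1998, Chapter 6, Lemma 3.3). A forest gives each transient state one outgoing arrow and has no cycles. Its weight is the product of the transition probabilities on its arrows. The probability of absorption in an outcome, from a given starting state, is the total weight of forests leading from that state to that outcome, divided by the total weight of all forests.

Each transition probability lies between $1-\varepsilon$ and $1+\varepsilon$ times its value at $\varepsilon=0$, with all other parameters fixed. Each outcome probability under $\Pr_\varepsilon$ thus lies between $\chi^{-1}$ and $\chi$ times its value under $\Pr_0$.

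At $\varepsilon=0$, the subscript of $h_\pm$ is a fair coin, so $M$ acts as a two-signal automaton. Every history without $\ell$ then has posterior odds at least $\xi_0$. Hence
$$\Pr\nolimits_0(H,a^L,\mathcal A^c)\ge\chi^2\xi^*\Pr\nolimits_0(L,a^L,\mathcal A^c).$$
At payoff ratio $\chi^{-2}\xi^*$, Lemma 2.3 gives $J_K=0$ after an $\ell$, so the last term of (3) is nonpositive. Hence
$$\Pr\nolimits_0(H,a^H,\mathcal A)\le\chi^{-2}\xi^*\Pr\nolimits_0(L,a^H,\mathcal A).$$
Both inequalities therefore hold under $\Pr_\varepsilon$ with the factors $\chi^{\pm2}$ removed. They say that neither kind of departure from $M_2^b$ is profitable, so $V(M)\le V(M_2^b)$.

**The Bayesian gain.** Let $n=\lceil\eta^{-3/4}\rceil$. On $\mathcal A$, take $a^H$ if and only if at least $n$ signals have arrived and the share of $h_+$ among the last $n$ exceeds $\frac12+\frac\varepsilon4$.

If the state is $L$, it has always been $L$. Hoeffding's inequality then bounds the normalized loss from false alarms by $e^{-n\varepsilon^2/8}\to0$. Conditional on $H$ and $\mathcal A$, the state has been $H$ for at least $n$ periods with probability $\delta^{n-1}\to1$. In that case the test fails with probability at most $e^{-n\varepsilon^2/8}$.

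Thus $C$ approaches $a_1z/(1+z)$. Since $z,\tilde m\to w$ and $R\to(1+w)^K$, this tends to the maximand in (9). Together with (16), this identifies the supremum.

**Asymptotics.** Put $1+w=e^{t/K}$. Then $K^2$ times the maximand is $4K^2\sinh^2(t/2K)/(e^t-1)$. This converges locally uniformly on $(0,\infty)$ to $t^2/(e^t-1)$. For $K\ge2$ it is bounded by $t^2e^{t/2}/(e^t-1)$, which vanishes at zero and at infinity. The maxima therefore converge to $c_2$. □
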